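# A Short Proof of Optimal Markovian Perimeter Patrol Against a Full-Knowledge Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $k\ge2$ identical robots guards a cycle of $kd$ segments. In each time unit a robot advances with a common probability $p$, and otherwise turns around in place. It detects an intruder exactly when they share a segment. Agmon, Kaminka and Kraus showed that, against an adversary with full knowledge, it is optimal in this model to space the robots equally and move them in unison, and that the best $p$ can be found in polynomial time. We give a short proof of this theorem. The comparison between teams reduces to a union bound and a count of gaps, and it allows any dependence between the robots' simultaneous random choices. The detection probabilities come from a two-term recurrence for a single robot. The best $p$ is found with $O(d^4)$ arithmetic operations and the real roots of $O(d^2)$ polynomials of degree less than $d$.

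## 1. Introduction

In adversarial patrolling, a team of robots guards a perimeter against an intruder who needs $t$ time units to cross it. The intruder knows the patrol algorithm, sees the robots, and chooses the place and moment of the attack. A patrol is therefore judged by its smallest probability of detection.

For instance, put two robots opposite each other on a cycle of ten segments, and let $t=3$. If they march in one direction without turning, an intruder who enters just behind one of them is safe. If they toss a shared fair coin at each step to decide whether to turn, every attack is detected with probability at least $1/4$. Could another coin, another spacing or another kind of coordination do better?

Agmon, Kaminka and Kraus (2011), cited below as AKK, answered this question for Markovian patrols, in which each robot continues straight with the same probability $p$ at every step. Their main result is that equally spaced robots moving in unison are optimal among such patrols, and that the best $p$ can be computed in polynomial time. We prove it in their basic model, where a turn takes one time unit and sensing is perfect and local.

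Our proof uses one function: the probability $f(x)$ that a lone robot reaches the segment $x$ places ahead of it within $t$ steps. Robots that are $d$ apart and move in unison detect an attack at offset $i$ with probability exactly $f(i)+f(i-d)$. Against any other team, a count of gaps shows the adversary a segment where the same sum is an *upper* bound. Thus we never compute a detection probability for a competing team, and never deform one team into another. Since $f$ obeys a one-line recurrence, we also need neither matrix powers nor path enumeration.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4.1–4.3 contain the whole proof, and Section 4.4 gives examples and a converse. Section 5 treats other models, and Section 6 concludes.

## 2. Related Work

The model is due to Agmon, Kraus and Kaminka (2008). The proof in AKK has three stages.

1. Their Lemmas 1 and 2 and Theorem 3 justify equal spacing, by studying how detection changes when a gap shrinks.
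2. Their Theorem 5 identifies detection with absorption in a Markov chain, whose matrix is then raised to a symbolic power.
3. Their Lemmas 6 and 7 and Theorem 8 maximize the lower envelope of the resulting polynomials.

The first stage combines two robots by the product formula for independent events, assumes that the other robots are far away, and compares gaps by length alone. Headings also matter, as Section 4.4 shows. Our replacement for this stage, Lemma 2 and Theorem 3 below, needs none of these assumptions and is the new part of this paper.

Two ideas are taken from AKK: hitting probabilities decrease with distance, and the best $p$ can be sought among crossings and critical points. We reprove both. Our recurrence is ordinary first-step analysis and amounts to their chain folded by a reflection, so we claim no novelty for it.

Buermann and Zhang (2020, 2022) replaced the Markov chain by an enumeration of lattice paths and obtained closed formulae for the detection probabilities. These say more than our recurrence does, but the theorem does not require them. Lin (2022) solved a different perimeter game, in which patrollers are dispatched from a base and never reverse. Oshrat, Agmon and Kraus (2020) studied position-dependent policies on a fence.

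The spacing question also resembles the polarization problem on the circle. Hardin, Kendall and Saff (2013) proved that equally spaced points maximize the minimum of a sum of translates of a non-increasing convex function of distance. That result does not apply here, because $f$ depends on the heading and need not be convex. We use instead the fact that $f$ has short range.

## 3. The Patrol Model

### 3.1 The Perimeter

The perimeter is a cycle of $N=kd$ segments, numbered modulo $N$, where $k\ge2$ is the number of robots. Distance is measured along the shorter arc. We write $[a,b]$ for the segments $a,a+1,\dots,b$. Throughout, $d=N/k$. (In their Markov chain, AKK use $d$ for the number of free segments between neighbors, which is one less.)

### 3.2 The Robots

Each robot has a position and a heading. In one step it either advances one segment or reverses its heading without moving. Robots may share a segment.

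**Definition 1.** A *$p$-patrol* starts from arbitrary positions and headings. At every step, conditionally on the history of the whole team, each robot advances with probability $p$ and turns with probability $1-p$. The choices made in the same step may depend on one another in any way. The *formation* is the $p$-patrol in which the robots start $d$ apart with a common heading and all obey one coin.

### 3.3 The Adversary

The adversary observes the team and chooses a time $m$ and a segment $s$. The attack lasts $t\ge1$ steps. It is detected if some robot occupies $s$ at one of the times $m,\dots,m+t$.

The *value* of a patrol is the infimum of the conditional probability of detection, over all segments and all finite histories of positive probability. A patrol is *optimal* if it has the largest value among all $p$-patrols, $0\le p\le1$. As in AKK, strategies outside this Markovian class are not considered.

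If $t\ge d-1$, the formation with $p=1$ has value $1$. We therefore assume $t\le d-2$ unless we say otherwise.

## 4. Optimal Patrol of a Perimeter

Place one robot at $0$ on the infinite line, facing right. Let $f_n(x)$ be the probability that it occupies $x$ at one of the times $0,\dots,n$, and put $f=f_t$. Then $f(x)=0$ for $|x|>t$.

On the cycle, the longer arc from a robot to a segment $s$ has length at least $d>t$. So in any $p$-patrol, a robot at distance $x$ from $s$ detects an attack there with probability $f(x)$ if it faces $s$, and $f(-x)$ if it faces away.

**Lemma 1.** *If $0\le y\le x$, then $f(x)\le f(y)$ and $f(-x)\le f(-y)\le f(y)$.*

*Proof.* A robot passes $y$ on its way to $x$, and $-y$ on its way to $-x$. To reach $-y<0$ it must at some time stand at $0$ facing left. From the first such time, its chance of arriving is $f_n(y)\le f(y)$, where $n\le t$ steps remain. ∎

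Now consider the formation, which looks the same at all times up to rotation and reflection. Attack the segment $i$ places ahead of a robot, where $0\le i<d$. Only that robot and the next one can reach it. They cannot both do so, since their common displacement would have to take the values $i$ and $i-d$ within $t<d$ steps. Hence the probability of penetration detection and the value of the formation are

$$\mathsf{ppd}_i=f(i)+f(i-d),\qquad v(p)=\min_{0\le i<d}\mathsf{ppd}_i. \tag{1}$$

### 4.1 No Team Beats the Formation

**Lemma 2.** *Suppose that the robots are not equally spaced, and let $0\le i<d$. Then there is a segment $s$ such that $[s-i,\,s+d-1-i]$ contains no robot, and each of $[s-d+1,\,s]$ and $[s,\,s+d-1]$ contains at most one.*

*Proof.* Call $s$ a *candidate* if $[s-i,\,s+d-1-i]$ is empty. List the robots in cyclic order. The $k$ gaps $g\ge0$ between consecutive robots sum to $kd$. A gap $g$ contains $(g-d)^+$ empty arcs of $d$ segments, where $u^+=\max(u,0)$. So the number of candidates is

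$$\sum_{g>d}(g-d)=\sum_{g<d}(d-g). \tag{2}$$

A candidate $s$ fails only if two consecutive robots, at $x$ and $x+g$ with $g<d$, lie together in $[s-d+1,s]$ or together in $[s,s+d-1]$. Because $s$ is a candidate, these two cases force, respectively,

$$s\in[x+g+i+1,\;x+d-1]\qquad\text{and}\qquad s\in[x+g-d+1,\;x-d+i].$$

The pair therefore rules out at most

$$(d-1-i-g)^+ +(i-g)^+\le d-1-g$$

candidates, which is less than its contribution to the right side of (2). At least one gap is shorter than $d$, so some candidate survives. ∎

**Theorem 3.** *For $t\le d-2$, every $p$-patrol has value at most $v(p)$.*

*Proof.* If $p=1$, the motion is deterministic and covers at most $k(t+1)<N$ segments during an attack, so the value is $0$. Let $p<1$, and fix $i$ with $\mathsf{ppd}_i=v(p)$. It suffices to reach the following situation with positive probability, for some segment $s$:

> $(*)$ All robots are farther than $t$ from $s$, except possibly a robot $L$ at distance at least $i$, and a robot $R$ at distance at least $d-i$ that faces away from $s$.

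Indeed, the union bound and Lemma 1 then bound the probability of detection by $f(i)+f(i-d)=v(p)$.

If the robots are equally spaced, choose any robot $R$ and let $s$ lie $d-i$ places behind it. Then $(*)$ holds, with $L$ the next robot behind $R$.

Otherwise take $s$ from Lemma 2. All robots are at distance at least $d$ from $s$, except possibly one robot $L$ at distance at least $i+1$ and one robot $R$ at distance at least $d-i$. If $R$ is absent or faces away, $(*)$ holds. If $R$ faces $s$, wait one step. With probability $1-p$ it turns in place, while each other robot comes at most one segment closer. Since $d-1>t$, $(*)$ then holds. ∎

The argument can be started at any time and succeeds with conditional probability at least $1-p$. So for $p<1$, a patient adversary meets the situation $(*)$ almost surely.

### 4.2 Computing the Detection Probabilities

We have $f_n(0)=1$, and $f_0(x)=0$ for $x\ne0$. An advance changes the target's offset from $x$ to $x-1$, and a turn changes it to $-x$. Hence

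$$f_n(x)=p\,f_{n-1}(x-1)+(1-p)\,f_{n-1}(-x)\qquad(n\ge1,\ x\ne0). \tag{3}$$

By induction, $f_n(x)$ is an integer polynomial in $p$ of degree at most $n$, and the absolute values of its coefficients sum to at most $3^n$. Only the $O(t^2)$ entries with $|x|\le n\le t$ are needed, and each costs $O(t)$ operations. So (1) and (3) give all the polynomials $\mathsf{ppd}_i$ in $O(d^3)$ arithmetic operations.

### 4.3 Choosing the Best Probability

**Lemma 4.** *Given real polynomials $P_1,\dots,P_m$ of degree at most $t$, a maximizer of $\min_j P_j$ on $[0,1]$ can be found from the real roots of $O(m^2)$ polynomials of degree at most $t$, with $O(m^2t(m+t))$ further arithmetic operations and comparisons.*

*Proof.* Discard duplicates. Cut $[0,1]$ at the roots of the differences $P_j-P_l$, $j\neq l$, and of the nonzero derivatives $P_j'$. On each of the $O(m^2t)$ pieces, one polynomial is lowest throughout, and it is monotone. So the maximum is attained at an endpoint of a piece.

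Sort the cuts and visit the pieces in order, keeping a table of the signs of the differences. An entry can change only at a root of that difference, where one evaluation inside the next piece renews it. On each piece, $m-1$ look-ups identify the lowest polynomial, which we evaluate at both ends. The cost is $O(m+t)$ per root or piece, which also covers the sorting. ∎

For the bit complexity only, we use a standard fact about univariate integer polynomials (see Basu, Pollack, & Roy, 2006). Their real roots can be isolated and sorted, and the values of such polynomials at these roots can be compared exactly, in time polynomial in the degrees and coefficient lengths.

**Theorem 5 (Main theorem).** *Let $k\ge2$, $N=kd$ and $t\ge1$. In the model of Section 3, there is a $p_{opt}$ for which the formation is optimal. It can be found with $O(d^4)$ arithmetic operations and comparisons, together with the real roots of $O(d^2)$ integer polynomials of degree less than $d$. In particular, it can be computed exactly, as an algebraic number, in time polynomial in $d$. The optimal value is positive if and only if $2t\ge d$.*

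*Proof.* For $t\ge d-1$, take $p_{opt}=1$. Otherwise, by Theorem 3, any maximizer of $v$ will do. Compute the $\mathsf{ppd}_i$ by (1) and (3), and apply Lemma 4 with $m=d$. The coefficients have $O(d)$ bits, so the exact computation takes polynomial time.

Finally, the quickest routes to $i$ and to $i-d$ take $i$ and $d-i+1$ steps. If $2t\ge d$, one of these numbers is at most $t$ for each $i$, so $v(p)>0$ for $0<p<1$. If $2t<d$, both exceed $t$ for $i=t+1$, so $v$ vanishes. ∎

AKK charge $O(t^2)$ operations for the roots of one polynomial. With that accounting the total cost is $O((N/k)^4)$, which is their bound.

### 4.4 Examples and a Converse

Nothing in this subsection is needed for Theorem 5.

**The opening example.** Let $k=2$, $d=5$, $t=3$, and write $q=1-p$. Equations (1) and (3) give

$$(\mathsf{ppd}_0,\dots,\mathsf{ppd}_4)=(1,\;p+pq^2,\;p^2,\;p^2,\;pq).$$

Thus $p_{opt}=1/2$, and the optimal value is $1/4$.

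**Why the adversary must be able to wait.** With the same parameters, let two independent robots with $p=2/3$ face each other across a gap of length $7$. Each segment in that gap is reached with probability at least $p^3=8/27$. Each of the two segments in the other gap is reached with probability $1-(1-qp)(1-qp^2)=82/243$. Both numbers exceed $1/4$. At this instant the team beats every formation, so gap lengths alone cannot prove Theorem 3.

AKK also state that equal spacing is necessary for optimality (their Corollary 4). This holds under a mild condition, which shared coins and independent coins both satisfy when $p<1$.

**Corollary 6.** *Let $d/2\le t\le d-2$. Suppose that a $p$-patrol is optimal and that, after every history, there is a positive probability that all robots turn at once. Then the robots are always equally spaced, and in each step they all have the same displacement.*

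*Proof.* The value equals $v(p)>0$, so $0<p<1$. If $f(x)>0$, then $f$ is strictly smaller at the next point farther from $0$, because the robot may take the quickest route to $x$ and then keep turning.

Suppose the spacing is unequal at some time. Take $i,s,L,R$ as in Theorem 3. If $R$ faces $s$, wait for a step in which all robots turn, so that none moves. Attacks at $s$ and at $s-1$ are then detected with probability at most $f(i+1)+f(i-d)$ and $f(i)+f(i-d-1)$, respectively. Since $f(i)+f(i-d)=v(p)>0$, one of these bounds is less than $v(p)$, a contradiction.

Finally, as $d\ge3$, equal spacing survives a step only if all displacements agree. ∎

The condition cannot simply be dropped. In the opening example, start with robots at $0$ and $6$ facing each other across the longer gap. Let a fair coin select exactly one of them to turn in the first step. Either outcome is a formation, which we continue with $p=1/2$. By (3), attacks at time $0$ on segments congruent to $0,1,2,3,4$ modulo $5$ are detected with probability at least $\frac58,\frac58,\frac14,\frac14,\frac14$. So this patrol is optimal, although it starts unequally spaced.

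## 5. Other Sensing and Movement Models

### 5.1 Imperfect Detection

Suppose that, at each time it occupies the attacked segment, a robot notices the intruder with probability $\rho$, independently of everything else. Theorem 3 remains true for $t\le d-2$, with $f(x)$ redefined as the probability that a lone robot detects an attack at offset $x$.

To see this, let $T_x$ be the time of first arrival at $x$. Let $\varphi(n)$ be the detection probability of a robot standing on the target with $n$ steps left, and put $\varphi(n)=0$ for $n<0$. The function $\varphi$ is non-decreasing and does not depend on the heading, and $f(x)=\mathbb E\,\varphi(t-T_x)$. The original Lemma 1, applied at every horizon, orders the times $T_x$ stochastically. Hence its inequalities hold for the new $f$. Equation (1) persists, since at most one robot of the formation visits the target. The proof of Theorem 3 is unchanged.

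### 5.2 Turning Costs, Sensing Range and Fences

AKK also optimize $p$ for other turning costs, undirected motion, longer sensing ranges and open fences, with the arrangement of the team prescribed. In each case the team has finitely many states $z$ relative to the target, counting any intermediate stages of a turn. A state leads to some $z'$ with probability $p$ and to some $z''$ with probability $1-p$, where $z'=z''$ if the move is forced.

Let $\delta(z)$ be the probability of immediate detection in state $z$. The probability $F_n(z)$ of detection within $n$ steps satisfies $F_0=\delta$ and

$$F_n(z)=\delta(z)+(1-\delta(z))\bigl(pF_{n-1}(z')+(1-p)F_{n-1}(z'')\bigr).$$

Each $F_t(z)$ is a polynomial in $p$ of degree at most $t$. So Lemma 4 finds the best $p$ for the prescribed arrangement, here and in Section 5.1. For the models of the present subsection, we do not claim that the arrangement itself is optimal.

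## 6. Summary

For Markovian perimeter patrol with unit turning time and perfect local sensing, the theorem of AKK follows from the hitting probabilities of a single robot. The formation attains the union bound $f(i)+f(i-d)$. A count of gaps and at most one step of waiting hold every other team to the same bound. What remains is a two-term recurrence and a maximization in one variable. Whether the formation stays optimal among all such teams when turns take longer is not settled by our argument.
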